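# Kernel Selection for the KCI Test Is Instance-Optimal up to a Logarithm against Local Alternatives of Unknown Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel-based conditional independence test (KCI) uses three kernels, and its power depends strongly on them. Selecting them from data works well in practice. It is not known how much power selection can gain, or whether some other test could gain more. We answer both questions for local alternatives, finite-dimensional well-conditioned features, and regressions that satisfy the usual product-rate condition. The dependence is then a three-way tensor, and we treat the bases in which it is written as unknown.

For every such tensor we determine the sample size required by the best of all tests, up to a constant that depends only on the conditioning of the features. The answer is the value of a constrained kernel selection problem. A single procedure, which maximizes KCI over product kernels on half of the data and tests on the other half, attains this sample size at all tensors simultaneously, up to a logarithm of the feature dimension. Over classes of bounded multilinear rank it is minimax optimal up to constants. The largest possible gain over the fixed kernel is of order $\sqrt{d_{\min}}$, where $d_{\min}$ is the smallest of the three feature dimensions. This gain is expensive. A fixed grid of at most $e^{\sqrt{d_{\min}}}$ product kernels improves the average signal-to-noise ratio by only a constant factor, and polynomials of degree $k$ gain at most a factor of order $\sqrt k$.

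## 1 Introduction

Tests of conditional independence (CI), $X\perp\!\!\!\perp Y\mid Z$, underlie constraint-based causal discovery, variable selection and fairness auditing. Among the most widely used is KCI [Zhang et al., 2011]. It regresses features of $X$ and of $Y$ on $Z$ and measures the dependence left in the residuals. In its decomposed form [Pogodin et al., 2024] it uses a product of three kernels, one for each variable.

The kernels are often set by the median heuristic. Wang et al. [2025] instead select them by maximizing an estimate of power on a training split, following the approach of Gretton et al. [2012] for two-sample testing. They prove that their criterion is consistent for each fixed kernel and report clear gains from a grid of bandwidths. In their experiments, selecting the kernel on $Z$ alone does not help, and neither does gradient-based optimization. They leave the optimal choice of kernels open. He et al. [2025] independently study selection of the kernel on $Z$.

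Consistency of a criterion does not tell us how good the resulting test is, because the data spent on finding a kernel could have been spent on testing. A complete answer has to compare selection with all other tests. It should also do so at each alternative separately, since adapting to the alternative is the purpose of selection.

**Contributions.** We make this comparison against local alternatives, for finite-dimensional well-conditioned features. The competing test is given every advantage but one. It knows the null distribution, the regressions and the exact shape of the dependence, but not its *orientation*, that is, the orthonormal bases of the three feature spaces in which the dependence is written.

- Theorem 1 gives the detection threshold of every dependence tensor up to a constant factor. It also covers partial knowledge of the orientation.
- Theorem 2 shows that selecting product kernels by maximizing KCI reaches this threshold without knowing the shape. When the orientation is completely unknown, the loss is one logarithm of the dimension.
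- Theorem 3 limits what small grids and low-degree polynomials can achieve.

It follows that learning an orientation pays off only in the presence of a conditioning variable, and only if the criterion is explored over at least two kernels jointly.

## 2 Preliminaries

### 2.1 Related Works

**Kernel selection and optimal testing.** Power criteria have been used to learn bandwidths and deep kernels [Gretton et al., 2012; Liu et al., 2020]. Aggregation over bandwidths is minimax adaptive over smoothness classes for two-sample and independence testing [Albert et al., 2022; Schrab et al., 2023]. Minimax rates for CI testing are known for discrete and for certain smooth classes [Canonne et al., 2018; Neykov et al., 2021], and some restriction on the null is unavoidable [Shah and Peters, 2020]. These results concern the worst case over a class. Ours hold for each shape of dependence.

**Detection of a planted tensor.** Our limit experiment is a tensor observed in Gaussian noise. For rank one this is tensor PCA, whose threshold and conjectured computational gap are well known [Richard and Montanari, 2014; Hopkins et al., 2015; Perry et al., 2020; Kunisky et al., 2019]. The rank-one case of our results recovers the orders found there. Chevreuil and Loubaton [2018] and Chen et al. [2021] treat a fixed number of spikes, and Zhang and Xia [2018] study estimation under low multilinear rank. We know of no earlier matching bounds for an arbitrary tensor of arbitrary dimensions. The question is analogous to detecting an arbitrary planted subgraph [Addario-Berry et al., 2010; Elimelech and Huleihel, 2025].

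**Techniques.** Our moment bound uses the isoperimetric approach to Gaussian chaos [Arcones and Giné, 1993; see also Latała, 2006] and a comparison of Haar and Gaussian matrices in the style of Marcus and Pisier [1981]. Its two-norm constraint resembles the one that Montgomery-Smith [1990] found for Rademacher sums. To turn a large second moment into a test we use Borell's reverse hypercontractivity. Related conversions appear in Nagda and Wein [2026] and in arXiv:2612.47594, and we claim no novelty for that step.

### 2.2 KCI with product kernels

**The statistic.** Fix feature maps $\phi_x,\phi_y,\phi_z$ with values in $\mathbb R^{d_1},\mathbb R^{d_2},\mathbb R^{d_3}$. Let $d$ and $d_{\min}$ be the largest and smallest of the three dimensions. With the conditional mean embeddings $\mu_{X|Z},\mu_{Y|Z}$, put
$$\psi=\big(\phi_x(X)-\mu_{X|Z}(Z)\big)\otimes\big(\phi_y(Y)-\mu_{Y|Z}(Z)\big)\otimes\phi_z(Z),\qquad \Sigma=\mathbb E\psi .$$
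The tensor $\Sigma$ is the KCI operator, and it vanishes under CI. Positive semidefinite matrices $A_1,A_2,A_3$ define the kernels $k_X(x,x')=\langle\phi_x(x),A_1\phi_x(x')\rangle$, and likewise $k_Y,k_Z$. The population statistic is
$$C^2_{\rm KCI}=\langle\Sigma,(A_1\otimes A_2\otimes A_3)\Sigma\rangle .$$
We call $A_1=A_2=A_3=I$ the *fixed kernel*. Throughout, $\|\cdot\|$ is the Euclidean (Hilbert–Schmidt) norm.

**Unknown orientation.** Each feature space is split into orthogonal subspaces, called *bands*. Frequency octaves are a natural example. Let $\mathcal G$ be the group of maps $U_1\otimes U_2\otimes U_3$, where each $U_a$ is orthogonal and preserves every band. A tensor $\theta$ has unknown orientation if only its orbit $\mathcal G\theta$ is known.

A *cell* $s$ is a triple of bands, one from each space. We write $\theta_s$ for the part of $\theta$ in that cell, $D_s$ for the product of its three dimensions, and $N$ for the number of cells. The main case is $N=1$, where nothing is known about the orientation.

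**Local alternatives.** Fix a law $P_0$ satisfying CI and let $\Gamma=\mathbb E_{P_0}[\psi\psi^\top]$. Define
$$\frac{dP_{n,\theta}}{dP_0}=1+\frac{1}{\sqrt n}\langle\Gamma^{-1}\theta,\psi\rangle .$$
Under the assumptions of Section 4 this is a density for large $n$. Since $\mathbb E_{P_0}[\psi\mid X,Z]=\mathbb E_{P_0}[\psi\mid Y,Z]=0$, it has the same $(X,Z)$ and $(Y,Z)$ marginals as $P_0$. Its KCI operator is $\Sigma=\theta/\sqrt n$.

## 3 Kernel selection over product kernels

**Normalization.** Let $\kappa$ be a known upper bound on the eigenvalues of $\Gamma$. Let $\hat\psi_i$ be $\psi$ at the $i$-th observation, computed with estimated embeddings. Let $\hat\Gamma$ be the empirical second moment of the $\hat\psi_i$, with eigenvalues clipped at $\kappa$. For an independent standard Gaussian tensor $\xi$, put
$$W=\frac1{\sqrt{2\kappa}}\Big(\frac1{\sqrt n}\sum_{i=1}^n\hat\psi_i+(2\kappa I-\hat\Gamma)^{1/2}\xi\Big).\tag{1}$$
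The added noise makes the null distribution asymptotically standard Gaussian, at the price of a constant factor. We compute (1) separately on a training half and a test half, obtaining $W$ and $W'$.

**The procedure.** Fix a level $\alpha$. In each cell $s$, do the following.

1. Compare $\|W'_s\|^2$ with the $\chi^2_{D_s}$ distribution at level $\alpha/(2N)$.
2. For each triple of ranks $r=(r_1,r_2,r_3)$, choose orthogonal projections of these ranks within the three bands so that $\hat P=\hat P_1\otimes\hat P_2\otimes\hat P_3$ maximizes the training statistic $\|\hat PW_s\|^2$.
3. Compare $\|\hat PW'_s\|^2$ with the $\chi^2_m$ distribution at level $\alpha/(10Nm^2)$, where $m=r_1r_2r_3$.

Reject CI if any comparison rejects. Step 1 is the analogue of a bandwidth grid, and Steps 2 and 3 learn the orientation.

**Relation to the power criterion.** Suppose $\Gamma=I$, and let $W$ be the normalized sum without added noise. For a projection kernel $P$ of rank $m$, the statistic-to-variance criterion of Wang et al. [2025] is asymptotically proportional to $(\|PW\|^2-m)/\|PW\|$, which increases with $\|PW\|$. Step 2 therefore maximizes their criterion among projection kernels of given ranks. This remark is not used in the proofs.

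## 4 Theoretical Results

We impose two assumptions.

- **(Features)** The feature maps are bounded, and the eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$.
- **(Regression)** The estimated embeddings are uniformly bounded and fitted on an independent sample. Their $L^2(P_Z)$ errors satisfy $\varepsilon_X\to0$, $\varepsilon_Y\to0$ and $\sqrt n\,\varepsilon_X\varepsilon_Y\to0$ in probability.

Limits are taken as $n\to\infty$ with the features fixed. The constants $c,C>0$ are universal. In particular, they do not depend on the dimensions, the bands or $\theta$.

**The detection functional.** For a matrix $A$ that is block diagonal over the bands $b$ of one feature space, define
$$\operatorname{cost}(A)=\sum_b\dim(b)\,\|A_b\|^2 .$$
A projection of rank $r$ inside a band of dimension $d$ has cost $rd$, which measures how much must be learned to find it. Define
$$F(\theta)=\Big(\sum_s\frac{\|\theta_s\|^4}{D_s}\Big)^{1/2},\qquad S(\theta)=F(\theta)+\sup_{p\ge1}\frac{\Lambda_p(\theta)}p,$$
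$$\Lambda_p(\theta)=\max\big\{\langle\theta,(A_1\otimes A_2\otimes A_3)\theta\rangle:\ A_a\text{ block diagonal},\ 0\preceq A_a\preceq I,\ \operatorname{cost}(A_a)\le p\big\}.$$
For $N=1$, $F$ is the signal-to-noise ratio of the fixed kernel. The quantity $\Lambda_p$ is the largest KCI value among product kernels of cost $p$.

**Theorem 1 (the threshold).** *Assume (Features) and (Regression), and let $\theta$ be any tensor.*

*(i) Let $\varphi_n$ be any tests based on $n$ observations. They may depend on $P_0$ and on the orbit $\mathcal G\theta$. There is $\theta'\in\mathcal G\theta$ such that*
$$\liminf_{n}\big(\mathbb E_{P_{n,\theta'}}\varphi_n-\mathbb E_{P_0}\varphi_n\big)\le C\kappa\,S(\theta).$$

*(ii) There is a test, depending on the orbit, whose limiting Type I error, and whose limiting Type II error at every $\theta'\in\mathcal G\theta$, are at most $C\exp(-c\,S(\theta)/\kappa)$.*

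Since $S(\sqrt n\,\Sigma)=nS(\Sigma)$, a weak dependence $\Sigma$ of unknown orientation becomes detectable when $n$ is of order $1/S(\Sigma)$.

**A simpler form.** Consider one cell, with dimensions $d_1,d_2,d_3$. For ranks $r$ put $e_a=r_ad_a$, and let $w(r)$ be the geometric mean of the two largest of $e_1,e_2,e_3$. Let $\mathcal E_r(\theta)$ be the maximum of $\|(P_1\otimes P_2\otimes P_3)\theta\|^2$ over projections of ranks $r$. Define
$$S_0(\theta)=\max\Big\{\frac{\|\theta\|^2}{\sqrt{d_1d_2d_3}},\ \max_r\frac{\mathcal E_r(\theta)}{w(r)}\Big\}.$$

**Theorem 2 (selection attains the threshold).** *The procedure of Section 3 has asymptotic level $\alpha$ under every CI law satisfying (Features) and (Regression). For each $\beta\in(0,1)$ there is $K=K(\alpha,\beta)$ such that, under these assumptions, its limiting power at $P_{n,\theta}$ is at least $1-\beta$ whenever*
$$\max_sS_0(\theta_s)\ge K\kappa\log(eN).$$
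*Moreover, $S_0\le S\le4\log(ed)\,S_0$ when $N=1$. In general the condition above holds whenever*
$$S(\theta)\ge4K\kappa\,N\log(eN)\log(ed).$$
*Step 1 alone has limiting power at least $1-\beta$ whenever $F(\theta)\ge K\kappa\sqrt N\log(eN)$.*

For $N=1$, then, one procedure that knows nothing about $\theta$ needs at most a factor of order $\kappa^2\log(ed)$ more observations than the best test designed for the orbit of $\theta$.

The next result concerns the *Gaussian model*, in which one observes $\theta'+G$ with $G$ standard Gaussian. Appendix A shows that this is the limit of our problem, up to factors of $\kappa$. In this model, $\langle\theta',A\theta'\rangle/\|A\|$ is, up to a factor $\sqrt2$, the mean shift of the statistic with kernel $A$ in units of its null standard deviation.

**Theorem 3 (the cost of the gain).** *In the Gaussian model let $\theta'$ be uniform on $\mathcal G\theta$.*

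*(i) If $N=1$, then for any $M\ge2$ nonzero product kernels $A^{(1)},\dots,A^{(M)}$ fixed in advance,*
$$\mathbb E\max_{j\le M}\frac{\langle\theta',A^{(j)}\theta'\rangle}{\|A^{(j)}\|}\le C\,F(\theta)\prod_{a=1}^3\Big(1+\frac{\log M}{\sqrt{d_a}}\Big).$$

*(ii) For any bands, if $\sqrt k\,F(\theta)\le c$, then every polynomial $f$ of degree at most $k$ satisfies*
$$|\mathbb Ef(\theta'+G)-\mathbb Ef(G)|\le C\sqrt k\,F(\theta)\,\sqrt{\operatorname{Var}f(G)} .$$

Part (ii) is a theorem about polynomials. For general efficient algorithms it is only evidence, in the sense of the low-degree heuristic [Kunisky et al., 2019].

## 5 Consequences

Both corollaries take $N=1$ and assume (Features) and (Regression).

**On low-rank dependence.** A tensor has multilinear rank at most $r$ if $\mathcal E_r(\theta)=\|\theta\|^2$. No generality is lost by requiring each $r_a$ to be at most the product of the other two.

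**Corollary 4.** *For such $r$ let $\rho(r)=\min\{\sqrt{d_1d_2d_3},\,w(r)\}$. The procedure has limiting power at least $1-\beta$ at every $\theta$ of multilinear rank at most $r$ with $\|\theta\|^2\ge K\kappa\rho(r)$. Conversely, some nonzero $\theta$ of multilinear rank at most $r$ satisfies $S(\theta)\le3\|\theta\|^2/\rho(r)$.*

By Theorem 1(i), $\rho(r)$ is therefore the minimax squared separation, up to constants for fixed $\kappa$. The procedure attains it without knowing $r$. This rate can be far below the number of parameters, which is of order at least $\max_ae_a$ when $r_a\le d_a/2$.

**On the size of the gain.**

**Corollary 5.** *(i) We have $F\le S\le(1+\sqrt{d_{\min}})F$, with equality on the right for tensors of rank one.*

*(ii) In the Gaussian model, take two independent observations $W,W'$. Suppose a test sees them only through the statistics $\langle W,(I\otimes I\otimes A)W\rangle$ and $\langle W',(I\otimes I\otimes A)W'\rangle$, for arbitrarily many adaptively chosen $A$. Then at some point of $\mathcal G\theta$ its power exceeds its level by at most $CF(\theta)$. The same holds for either of the other two kernels.*

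Unconditional independence testing is the case $d_3=1$, where $S\le2F$. There, no test improves on the fixed kernel by more than a constant factor. With a conditioning variable and three equal dimensions $d$, selection can reduce the sample size from order $d^{3/2}/\|\Sigma\|^2$ to order $d/\|\Sigma\|^2$. Part (ii) says that none of this gain is available when the criterion is explored over one kernel only.

**On grids and gradients.** With octave bands, $N$ is polylogarithmic in $d$. Theorems 2 and 3(ii) then show that Step 1 comes within a polylogarithmic factor of every polynomial of polylogarithmic degree, at every $\theta$. This agrees with the experience of Wang et al. [2025] that a bandwidth grid is hard to beat by cheap optimization. It does not analyze their particular gradient scheme.

## 6 Conclusion and Future Work

We have determined how much kernel selection can gain for KCI against each local alternative of unknown orientation. Maximizing KCI over product kernels realizes this gain, up to one logarithm when the orientation is completely unknown.

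The analysis has limits. The features are finite-dimensional and well conditioned, the level guarantee is pointwise and asymptotic, and we do not quantify how large $n$ must be relative to the dimensions. Step 2 is not computationally efficient, and Theorem 3 suggests that this cannot be repaired. We do not know whether another selection rule removes the logarithm in Theorem 2. Finite-sample versions for $n\ll d_1d_2d_3$, and extensions to four or more variables, remain open.

## References

L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi. On combinatorial testing problems. *Ann. Statist.*, 38, 2010.

M. Albert, B. Laurent, A. Marrel and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Ann. Statist.*, 50, 2022.

M. Arcones and E. Giné. On decoupling, series expansions, and tail behavior of chaos processes. *J. Theoret. Probab.*, 6, 1993.

arXiv:2612.47594. Adaptive minimax detection of heterogeneous Gaussian blocks. Preprint.

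C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.

W.-K. Chen, M. Handschy and G. Lerman. Phase transition in random tensors with multiple independent spikes. *Ann. Appl. Probab.*, 31, 2021.

A. Chevreuil and P. Loubaton. On the non-detectability of spiked large random tensors. *IEEE Statistical Signal Processing Workshop*, 2018.

D. Elimelech and W. Huleihel. Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069, 2025.

A. Gretton et al. Optimal kernel choice for large-scale two-sample tests. *NeurIPS*, 2012.

Z. He, R. Pogodin, Y. Li, N. Deka, A. Gretton and D. J. Sutherland. On the hardness of conditional independence testing in practice. *NeurIPS*, 2025.

S. Hopkins, J. Shi and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.

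D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

R. Latała. Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.*, 34, 2006.

F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton and D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.

M. Marcus and G. Pisier. *Random Fourier Series with Applications to Harmonic Analysis*. Princeton, 1981.

S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109, 1990.

E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 154, 2006.

A. Nagda and A. Wein. From weak to strong testing in Gaussian models. arXiv:2609.36050, 2026.

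M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.*, 49, 2021.

A. Perry, A. Wein and A. Bandeira. Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.*, 56, 2020.

R. Pogodin, A. Schrab, Y. Li, D. J. Sutherland and A. Gretton. Practical kernel tests of conditional independence. arXiv:2402.13196, 2024.

E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

A. Schrab et al. MMD aggregated two-sample test. *JMLR*, 24, 2023.

R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48, 2020.

A. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.

R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

W. Wang, M. Gong, B. Huang, J. Bailey, B. Han, K. Zhang and F. Liu. Practical kernel selection for kernel-based conditional independence test. *NeurIPS*, 2025.

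A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*, 64, 2018.

K. Zhang, J. Peters, D. Janzing and B. Schölkopf. Kernel-based conditional independence test and application in causal discovery. *UAI*, 2011.

## Appendices

- Appendix A reduces the problem to the Gaussian model.
- Appendix B bounds the moments of the overlap between two orientations.
- Appendices C and D prove Theorems 1 and 2.
- Appendix E proves Theorem 3 and the corollaries.

We write $\|\cdot\|_{L^p}$ for moments of random variables. We use the following standard facts, in which $G$ is standard Gaussian. See Vershynin [2018] for the first three.

- **(G1)** If $\mathbb P(G\in\Omega)\ge1/2$, then $\mathbb P(\operatorname{dist}(G,\Omega)>\sqrt t)\le e^{-t/2}$. For a $k\times k$ Gaussian matrix, $\mathbb E\|G\|_{\rm op}\le2\sqrt k$.
- **(G2)** With probability at least $1-2e^{-x}$, $|\langle G,AG\rangle-\operatorname{tr}A|\le C(\sqrt x\|A\|+x\|A\|_{\rm op})$.
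- **(G3)** By (G2), a level-$\alpha'$ test against $\chi^2_m$ has power at least $1-\beta'$ once the noncentrality exceeds $C(\sqrt{mx}+x)$, where $x=\log(4/(\alpha'\beta'))$.
- **(G4)** If $G,G'$ are standard Gaussian vectors with correlation $1/2$, then $\mathbb P(G\in A,G'\in B)\ge\mathbb P(G\in A)^2\,\mathbb P(G'\in B)^2$ [Borell, 1982; Mossel et al., 2006].

## A Reduction to the Gaussian model

**Lemma 6.** *(a) Under $P_{n,\theta}$, the law of (1) converges in total variation to $\mathcal N(\theta/\sqrt{2\kappa},I)$. The two halves converge jointly to independent $\mathcal N(\theta/(2\sqrt\kappa),I)$ tensors. With $\theta=0$, this holds under every CI law satisfying the assumptions.*

*(b) For any tests $\varphi_n$, there are a subsequence and a randomized test $\varphi$ such that, along the subsequence, $\mathbb E_{P_{n,\theta}}\varphi_n\to\mathbb E\varphi(\sqrt\kappa\,\theta+G)$ for all $\theta$.*

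*Proof.* (a) Condition on the fitted embeddings. The difference $\hat\psi-\psi$ is a sum of three terms. Two are products of one true residual and one regression error. They have mean zero given $Z$, and their contribution to $n^{-1/2}\sum_i\hat\psi_i$ has variance $O(\varepsilon_X^2+\varepsilon_Y^2)$. The third is the product of the two errors and contributes $O(\sqrt n\,\varepsilon_X\varepsilon_Y)$ in $L^1$.

By the central limit theorem, $n^{-1/2}\sum_i\hat\psi_i$ therefore converges in law to $\mathcal N(\theta,\Gamma)$. Also $\hat\Gamma\to\Gamma$ in probability. Since $2\kappa I-\hat\Gamma\succeq\kappa I$, the density of (1) at a fixed point is the expectation of a bounded continuous function of these two statistics. The densities converge pointwise, and Scheffé's lemma gives the claim. The two halves are independent given the fitted embeddings, and each has $n/2$ observations.

(b) Since $\psi$ is bounded, the log-likelihood ratio is
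$$\Big\langle\Gamma^{-1}\theta,\ n^{-1/2}\sum_i\psi_i\Big\rangle-\tfrac12\langle\theta,\Gamma^{-1}\theta\rangle+o_P(1).$$
Pass to a subsequence along which $(\varphi_n,n^{-1/2}\sum_i\psi_i)$ converges in law under $P_0$. By Le Cam's third lemma, the power functions converge to that of a test in the model $\mathcal N(\theta,\Gamma)$ [van der Vaart, 1998, Theorem 15.1]. Since $\Gamma\succeq I/\kappa$, that model can be simulated from $\sqrt\kappa\,\theta+G$. ∎

The functionals $F,\Lambda_p,S,S_0$ are homogeneous of degree two. It is therefore enough to prove Theorems 1 and 2 in the Gaussian model, without the factors $\kappa$.

## B Moments of the overlap

Let $g=U_1\otimes U_2\otimes U_3$ be Haar distributed on $\mathcal G$, and put $R=\langle\theta,g\theta\rangle$. This random variable is symmetric.

**Lemma 7.** *For every $p\ge2$,*
$$c\,(F+\Lambda_p)\le\|R\|_{L^p}\le C\,(pF+\Lambda_p).$$
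*Consequently $cS\le\sup_{p\ge2}\|R\|_{L^p}/p\le CS$. Also $\|R\|_{L^p}\le Cp^{3/2}F$.*

*Proof.* **The trilinear form.** For block diagonal matrices put
$$\mathcal R(M_1,M_2,M_3)=\langle\theta,(M_1\otimes M_2\otimes M_3)\theta\rangle .$$
Give each of the three matrix spaces the Euclidean norm $\operatorname{cost}^{1/2}$. An orthonormal basis consists of the matrix units of each band $b$, divided by $\sqrt{\dim b}$. In these bases the coefficients of $\mathcal R$ in cell $s$ are $\theta_{ijk}\theta_{i'j'k'}/\sqrt{D_s}$, so their squares sum to $F^2$ over all cells. The coordinates of $U_a$ are uncorrelated with unit variance. Hence
$$\|R\|_{L^2}=F,\qquad\Lambda_p\le p^{3/2}F.\tag{2}$$
Rescaling the $A_a$ shows that $\Lambda_{up}\le u^{3/2}\Lambda_p$ for $u\ge1$.

Suppose each $M_a$ has operator norm at most $1$ and cost at most $p$. Polar decomposition and the Cauchy–Schwarz inequality give
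$$|\mathcal R(M_1,M_2,M_3)|^2\le\mathcal R(|M_1|,|M_2|,|M_3|)\;\mathcal R(|M_1^\top|,|M_2^\top|,|M_3^\top|)\le\Lambda_p^2,\tag{3}$$
where $|M|=(M^\top M)^{1/2}$.

**Clipped Gaussian matrices.** In a band of dimension $k$, let $G$ be a $k\times k$ standard Gaussian matrix. Let $\Pi$ be the Euclidean projection onto the ball $\{\|\cdot\|_{\rm op}\le4\sqrt k\}$, which clips the singular values. Put $H=\Pi(G)/(4\sqrt k)$. Then $\|H\|_{\rm op}\le1$, and the law of $H$ is invariant under left and right orthogonal multiplication.

The map $\Pi$ is $1$-Lipschitz and monotone, and it is the identity inside the ball. By (G1) and Markov's inequality, $\mathbb P(\|G\|_{\rm op}<3\sqrt k)\ge1/3$. So for every $A$ with $\|A\|_{\rm op}\le1$ and all $i,j$,
$$\mathbb E\,\partial_{ij}\Pi_{ij}(G+\sqrt kA)\ge1/3.\tag{4}$$
Gaussian integration by parts with $A=0$ gives $\mathbb E\langle G,\Pi(G)\rangle\ge k^2/3$. By Cauchy–Schwarz, $\mathbb E\|\Pi(G)\|^2\ge k^2/9$, that is, $\mathbb E\|H\|^2\ge k/144$.

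Write $H=U|H|$, where $U$ is Haar and independent of $|H|$. By invariance $\mathbb E|H|=\gamma I$, and $\gamma k\ge\mathbb E\|H\|^2$ gives $\gamma\ge1/144$. Thus $\mathbb E[H\mid U]=\gamma U$. Further, $U/144$ is an average of $\pm\gamma U$, and $-U$ is also Haar. In the other direction, the contraction $|H|$ is an average of orthogonal matrices. By Jensen's inequality, for every convex $\Phi$,
$$\mathbb E\Phi(U/144)\le\mathbb E\Phi(H)\le\mathbb E\Phi(U).$$
Let $H_a$ be block diagonal with independent blocks of this kind. Applying the last display band by band gives
$$144^{-3}\|R\|_{L^p}\le\|\mathcal R(H_1,H_2,H_3)\|_{L^p}\le\|R\|_{L^p}.\tag{5}$$

**Upper bound.** For a proper subset $J\subsetneq\{1,2,3\}$, insert $H_a$ into $\mathcal R$ for each $a\notin J$. Let $N_J$ be the Hilbert–Schmidt norm of the remaining form in the arguments $J$. The coordinates of $H_a$ are uncorrelated with variance at most $1$, so $\mathbb EN_J^2\le F^2$. Let $\Omega$ be the set of Gaussian inputs for which all seven quantities $N_J$ are at most $4F$. It is closed and has probability at least $9/16$.

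Fix $t\ge1$. By (G1), with probability at least $1-e^{-t/2}$ the input lies within distance $\sqrt t$ of a point of $\Omega$. In that case $H_a=H_a^\circ+\Delta_a$, where $H^\circ$ comes from that point. Since $\Pi$ is $1$-Lipschitz, $\operatorname{cost}(\Delta_a)\le t$. Also $\|\Delta_a\|_{\rm op}\le2$.

Expand $\mathcal R$ into eight terms. A term containing the $\Delta_a$ for a proper subset $J$ is at most $4Ft^{|J|/2}\le4tF$ in absolute value. The term containing all three is at most $8\Lambda_t$ by (3). Therefore
$$\mathbb P\big(|\mathcal R(H_1,H_2,H_3)|>28tF+8\Lambda_t\big)\le e^{-t/2}.$$
Take $t=up$ with $u\ge1$. The threshold is at most $28u^{3/2}(pF+\Lambda_p)$. Integrating over $u$ and using (5) gives the upper bound.

**Lower bound.** We first show that, in any one of the three spaces, for every block diagonal $M$,
$$\|\langle M,H_a\rangle\|_{L^p}\ge\frac1{12e}\sup\{\langle M,A\rangle:\ \|A\|_{\rm op}\le1,\ \operatorname{cost}(A)\le p\}.\tag{6}$$
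By orthogonal invariance we may take $M$ diagonal and nonnegative. We may then take $A$ diagonal with entries in $[0,1]$.

In each band $b$, shift the Gaussian matrix by $\sqrt{\dim b}\,A_b$. Under the shifted law, the mean of the $i$-th diagonal entry of $H_a$ vanishes when $A_{ii}=0$, as one sees by flipping the sign of row $i$. By (4), its derivative in $A_{ii}$ is at least $1/12$. So the shifted mean of $\langle M,H_a\rangle$ is at least $\langle M,A\rangle/12$.

The shift has squared length $\operatorname{cost}(A)\le p$. Its likelihood ratio therefore has $L^{p/(p-1)}$ norm at most $\exp\{p/(2(p-1))\}\le e$. Hölder's inequality gives (6).

Let $A_1,A_2,A_3$ attain $\Lambda_p$. Apply (6) conditionally, one argument at a time:
$$\|\mathcal R(H_1,H_2,H_3)\|_{L^p}\ge c\|\mathcal R(A_1,H_2,H_3)\|_{L^p}\ge c^2\|\mathcal R(A_1,A_2,H_3)\|_{L^p}\ge c^3\Lambda_p .$$
With (5) and (2), this proves the lower bound. The remaining claims follow from (2) and from $\Lambda_p\le\Lambda_2$ for $p\le2$. ∎

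## C Proof of Theorem 1

For a tensor $v$ let
$$L_v(y)=\mathbb E_g\exp\big(\langle y,gv\rangle-\|v\|^2/2\big),\qquad\delta(v)=\mathbb E\min\{L_v(G),1\}.$$
The number $\delta(v)$ is the smallest sum of the Type I error and the Type II error averaged over the orbit. It is attained by the test $\mathbf 1\{L_v>1\}$. Since $L_v$ is $\mathcal G$-invariant, this test has the same power at every point of the orbit. By Lemma 6, it suffices to prove
$$1-CS(\theta)\le\delta(\theta)\le Ce^{-cS(\theta)} .$$

**Left inequality.** We have $\mathbb EL_\theta(G)^2=\mathbb Ee^R$ and $\mathbb ER=0$. By Lemma 7, for $S\le c$,
$$\mathbb Ee^R-1\le\sum_{j\ge2}\frac{(CjS)^j}{j!}\le C'S^2 .$$
Hence $1-\delta(\theta)=\frac12\mathbb E|L_\theta(G)-1|\le CS$. For $S>c$ the inequality is trivial.

**Right inequality.** Put $\delta=\delta(\theta)$. The model with signal $\theta/2$ can be simulated from the model with signal $\theta$, so $\delta(\theta/2)\ge\delta$. For $v\in\{\theta,\theta/2\}$ we have
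$$\min\{L_v,1\}\le\mathbf 1\{L_v>2/\delta\}+L_v\mathbf 1\{L_v\le2/\delta\}.$$
Take expectations, and use Markov's inequality and invariance. For every $v'\in\mathcal Gv$ this gives
$$\mathbb P\big(L_v(v'+G)\le2/\delta\big)\ge\delta/2.\tag{7}$$

Fix $t$ with $\eta=\mathbb P(R\ge t)>0$. Let $L'$ and $L''$ be defined as $L_\theta$ and $L_{\theta/2}$, but with $g$ conditioned on $\langle\theta,g\theta\rangle\ge t$. Then $L'\le L_\theta/\eta$.

Under the law with density $L'$, the event $\{L'\le2/(\delta\eta)\}$ has probability at least $\delta/2$ by (7). The event $\{L'<\delta/4\}$ has probability at most $\delta/4$. Changing measure back, the set $A=\{L'\ge\delta/4\}$ has Gaussian measure at least $a:=\delta^2\eta/8$.

Direct computation gives $L''(y)=\mathbb EL'(y/2+\frac{\sqrt3}2G)$. Let $B=\{L''<a^2\delta^2/16\}$, and let $b$ be its Gaussian measure. By (G4),
$$\frac\delta4\,a^2b^2\le\mathbb E\big[L''(G)\mathbf 1_B(G)\big]\le\frac{a^2\delta^2}{16}\,b ,$$
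so $b\le\delta/4$. By (7) with $v=v'=\theta/2$, there is a point $y\notin B$ with $L_{\theta/2}(\theta/2+y)\le2/\delta$. On the other hand,
$$L_{\theta/2}(\theta/2+y)\ge\eta\,e^{t/4}L''(y)\ge\eta^3e^{t/4}\delta^6/1024 .$$
Therefore $\mathbb P(R\ge t)\le13\,\delta^{-7/3}e^{-t/12}$ for all $t$. Since $R$ is symmetric, $\|R\|_{L^p}\le C(p+\log(1/\delta))$. Lemma 7 now gives $S\le C(1+\log(1/\delta))$, as required. ∎

## D Proof of Theorem 2

By Lemma 6 we may assume $W=\theta+G$ and $W'=\theta+G'$, with $G,G'$ independent.

**Level.** If $\theta=0$, then given $W$ each statistic has exactly its reference distribution. The levels sum to at most $\alpha/2+(\alpha/10)(\pi^2/6)^3<\alpha$.

**Step 1.** By (G3), Step 1 has power at least $1-\beta$ if some cell has $\|\theta_s\|^2/\sqrt{D_s}\ge K\log(eN)$. Such a cell exists when $F(\theta)\ge K\sqrt N\log(eN)$.

**Choice of ranks.** Fix a cell with $S_0(\theta_s)\ge K':=K\log(eN)$, and drop the index $s$. If the first term of $S_0$ attains the maximum, Step 1 applies. Otherwise, among the $r$ attaining the maximum, choose one with the smallest $r_1+r_2+r_3$.

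Each $r_a$ is then at most the product of the other two ranks. If it were larger, lowering it to that product would leave $\mathcal E_r$ unchanged and would not increase $w(r)$. Relabel the three spaces so that $e_1\ge e_2\ge e_3$. Since the second term of $S_0$ dominates, $\sqrt{e_1e_2}\le\sqrt{d_1d_2d_3}$, that is, $r_1r_2\le d_3$. With $\lambda=\mathcal E_r(\theta)$, we obtain
$$m=r_1r_2r_3\le e_3\le e_2,\qquad\lambda\ge K'\sqrt{e_1e_2}\ge K'e_2.\tag{8}$$

**Eliminating the first kernel.** View tensors as $d_1\times d_2d_3$ matrices. Let $\mathcal Q$ be the set of projections of rank $r_1$ whose range lies in $V_2\otimes V_3$ for some subspaces $V_2,V_3$ of dimensions $r_2,r_3$. By the singular value decomposition, $\mathcal E_r(T)=\max_{Q\in\mathcal Q}\|TQ\|^2$ for every tensor $T$. For the same reason, any maximizer $\hat P$ in Step 2 satisfies $\hat PW=W\hat Q$ for some $\hat Q$ maximizing $\|WQ\|^2$ over $\mathcal Q$. The set $\mathcal Q$ has only $O(e_2)$ parameters, although $e_1$ may be much larger.

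**Uniform deviations.** We claim that with probability at least $1-\beta/2$, for all $Q\in\mathcal Q$,
$$\big|\|GQ\|^2-e_1\big|\le C_\beta\sqrt{e_1e_2},\qquad|\langle\theta Q,G\rangle|\le C_\beta\sqrt{\lambda e_2}.\tag{9}$$
Each $Q$ equals $\Psi\Psi^\top$ with $\Psi=(B_2\otimes B_3)L$. Here $B_a$ is $d_a\times r_a$, $L$ is $r_2r_3\times r_1$, and all three have orthonormal columns. Let $\Psi$ and $\Psi'$ be built in this way from six arbitrary matrices of operator norm at most $1$. Consider
$$\langle G\Psi,G\Psi'\rangle-d_1\langle\Psi,\Psi'\rangle\qquad\text{and}\qquad\langle\theta\Psi,G\Psi'\rangle .$$
Both are linear in each of the six matrices. Their suprema in absolute value are therefore at most twice their maxima over $1/12$-nets of the six unit balls. The product of the nets has log-cardinality at most $C(e_2+e_3+m)\le3Ce_2$.

At a fixed net point, the first expression is a centered Gaussian quadratic form. Its matrix has operator norm at most $1$ and squared Hilbert–Schmidt norm at most $d_1r_1=e_1$. The second expression is Gaussian with variance at most $\|\theta\Psi\|^2$. This is at most $\lambda$, because $\Psi\Psi^\top\preceq Q$ for some $Q\in\mathcal Q$. Now (G2), the Gaussian tail bound and a union bound give (9).

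**The selected kernel.** For $K$ large, (8) makes both bounds in (9) at most $\lambda/30$. Then for all $Q\in\mathcal Q$,
$$\big|\|WQ\|^2-e_1-\|\theta Q\|^2\big|\le\lambda/10 .$$
Maximality of $\hat Q$ gives $\|\theta\hat Q\|^2\ge4\lambda/5$. It follows that
$$\langle\theta,\hat PW\rangle=\|\theta\hat Q\|^2+\langle\theta\hat Q,G\rangle\ge\lambda/2,\qquad\|\hat PW\|^2\le e_1+2\lambda .$$
By Cauchy–Schwarz and (8),
$$\|\hat P\theta\|^2\ge\frac{\langle\theta,\hat PW\rangle^2}{\|\hat PW\|^2}\ge\frac1{12}\min\Big\{\frac{\lambda^2}{e_1},\lambda\Big\}\ge\frac{K'e_2}{12}.$$
Given $W$, the statistic of Step 3 is noncentral $\chi^2_m$ with noncentrality $\|\hat P\theta\|^2$. We have $m\le e_2$, and $x=\log(80Nm^2/(\alpha\beta))\le C_{\alpha,\beta}\,e_2\log(eN)$. For $K$ large, (G3) shows that Step 3 rejects with conditional probability at least $1-\beta/2$. This proves the power claim.

**Comparison of $S$ and $S_0$.** Let $N=1$. For ranks with $e_1\ge e_2\ge e_3$, take $p=e_2$ and the kernels $\sqrt{e_2/e_1}\,P_1$, $P_2$, $P_3$. Each has cost at most $p$, so $\Lambda_p/p\ge\mathcal E_r/w(r)$. Thus $S_0\le S$.

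Conversely, let $0\preceq A\preceq I$ act on $\mathbb R^k$ with cost at most $p$. Let its eigenvalues be $a_1\ge\dots\ge a_k$, and put $a_{k+1}=0$. Then $A=\sum_j(a_j-a_{j+1})P^{(j)}$, where $P^{(j)}$ is a projection of rank $j$. The weights sum to at most $1$, and by summation by parts and Cauchy–Schwarz,
$$\sum_j(a_j-a_{j+1})\sqrt{jk}\le\sqrt k\sum_j\frac{a_j}{\sqrt j}\le\sqrt{p\log(ed)} .$$
Expand all three kernels in this way, and use
$$\mathcal E_r\le S_0\big(\sqrt{e_1e_2}+\sqrt{e_1e_3}+\sqrt{e_2e_3}\big).$$
This gives $\Lambda_p\le3p\log(ed)\,S_0$, and hence $S\le4\log(ed)\,S_0$.

For general $N$, the definitions give $S(\theta)\le\sum_sS(\theta_s)$. The right side is at most $4N\log(ed)\max_sS_0(\theta_s)$. ∎

## E Proofs of Theorem 3 and the corollaries

**Theorem 3(i).** Let $u$ be uniform on the unit sphere of $\mathbb R^k$, and let $A\succeq0$ and $p\ge2$. Write $G=\|G\|u$, so that $\mathbb E[\langle G,AG\rangle\mid u]=k\langle u,Au\rangle$. Jensen's inequality, (G2) and $\operatorname{tr}A\le\sqrt k\|A\|$ give
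$$\|\langle u,Au\rangle\|_{L^p}\le C\,\frac{\|A\|}{\sqrt k}\Big(1+\frac p{\sqrt k}\Big).$$
For $B\succeq0$ and Haar $U$, summing over the eigenvectors of $B$ bounds $\|\langle B,U^\top AU\rangle\|_{L^p}$ by $\operatorname{tr}B$ times the same quantity.

Apply this conditionally to $U_1$, $U_2$ and $U_3$ in turn. At each step $B$ is a positive semidefinite partial contraction of $\theta\theta^\top$, and taking its trace replaces the current kernel by $I$. For $A=A_1\otimes A_2\otimes A_3$ we obtain
$$\|\langle g\theta,Ag\theta\rangle\|_{L^p}\le C^3\,\|A\|\,F(\theta)\prod_a\Big(1+\frac p{\sqrt{d_a}}\Big).$$
Take $p=\max\{2,\log M\}$. The expected maximum of $M$ nonnegative variables is at most $M^{1/p}\le e$ times their largest $L^p$ norm. ∎

**Theorem 3(ii).** By the Hermite expansion of $L_\theta$ [Kunisky et al., 2019], the largest possible squared mean shift of a polynomial of degree at most $k$ and unit null variance is $\sum_{j=1}^k\mathbb ER^j/j!$. The term $j=1$ vanishes. By Lemma 7 and $j!\ge(j/e)^j$, the sum is at most $\sum_{j\ge2}(Ce\sqrt k\,F)^j$. This is at most $C'kF^2$ when $\sqrt k\,F\le c$. ∎

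**Corollary 4.** If $\theta$ has multilinear rank at most $r$, then $S_0(\theta)\ge\|\theta\|^2/\rho(r)$, and Theorem 2 applies.

For the converse, relabel so that $e_1,e_2$ are the two largest of the $e_a$ and $r_1\ge r_2$. Put $q=\lceil r_1/r_2\rceil$, so that $q\le r_3$ and $q\le2r_1/r_2$. Write each $i\le r_1$ as $i=(l-1)r_2+j$ with $1\le j\le r_2$ and $1\le l\le q$. For orthonormal families $x,y,z$, let
$$\theta=\sum_{i=1}^{r_1}x_i\otimes y_{j(i)}\otimes z_{l(i)},\qquad\|\theta\|^2=r_1 .$$
The quantity $\langle\theta,(A_1\otimes A_2\otimes I)\theta\rangle$ is the inner product of a submatrix of $A_1$ with a submatrix of $I_q\otimes A_2$. It is at most $\sqrt q\,\|A_1\|\|A_2\|$. Since $A_3\preceq I$,
$$\frac{\Lambda_p}p\le\sqrt{\frac q{d_1d_2}}\le\frac{\sqrt2\,\|\theta\|^2}{w(r)} .$$
Adding $F$ gives $S\le3\|\theta\|^2/\rho(r)$. ∎

**Corollary 5.** (i) Relabel so that $d_3=d_{\min}$. Then
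$$\langle\theta,(A_1\otimes A_2\otimes A_3)\theta\rangle\le\|A_1\|\|A_2\|\|\theta\|^2\le p\sqrt{d_3}\,F .$$
For a tensor of rank one, the kernels used in Appendix D to prove $S_0\le S$, with $r=(1,1,1)$, attain this bound.

(ii) The power of such a test does not change when $\theta$ is multiplied by an orthogonal map of $\mathbb R^{d_1}\otimes\mathbb R^{d_2}$. Its average power over $\mathcal G\theta$ therefore equals its average power over the orbit of $\theta$ viewed as a $d_1d_2\times1\times d_3$ tensor. That tensor has the same $F$, and $S\le2F$ by part (i). The statistic $(W+W')/\sqrt2$ is sufficient and has mean $\sqrt2\,\theta$. The left inequality of Appendix C now gives the claim. ∎
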